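# The Worst-Case Gain of Weighted Unequal Error Protection over a Fading Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the value of weighted unequal error protection survives when only a few protection levels are used. The message consists of $K$ blocks, the channel has quasi-static fading known only to the receiver, and the objective is a weighted sum of block success probabilities in the limit of large blocklength. The benchmark is optimized power-domain superposition (PDS).

Suppose that the blocks have equal size and the power gain has a log-concave tail, as in Rayleigh, Rician and Nakagami-$m$ ($m\ge1$) fading. Then a single codeword that protects the most important blocks equally and drops the rest achieves at least $2/3$ of the PDS value, for every $K$, rate, SNR and weight vector. Hence so does time-sharing. On the Rayleigh channel, $2/3$ is best possible even for time-sharing with power control. For blocks of unequal size the sharp constant is $1/2$. With no shape condition on the fading law, the two constants become $1/(1+\frac12+\dots+\frac1K)$ and $1/K$.

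Finally, on the Rayleigh channel, $J\ge2$ layers always achieve a fraction $\exp(-2/(J-1)^2)$ of the PDS value, and the worst-case relative loss is asymptotic to $(2+\pi)^2/(96J^2)$.

**Index Terms.** Fading, unequal error protection, superposition coding, time-sharing, worst-case analysis.

## I. Introduction

A multi-level reliability interface [2] lets an application tell the network which parts of its bit stream matter most. Mahmood [1] formulated the network's task as the maximization of a weighted sum of block success probabilities over a Rayleigh fading channel. He optimized two schemes: power-domain superposition (PDS) and orthogonal resource allocation (ORA), or time-sharing. In his experiments, run at $0.1$ bit per channel use per block, ORA stayed within $2\%$ of PDS. He also observed diminishing returns from dividing the message into more blocks.

These observations concern particular weights and rates. An interface, however, is fixed before its applications are known. We therefore ask: *what fraction of the PDS value is guaranteed, whatever the weights, by time-sharing or by a given number of protection levels?* The answers are as follows.

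- For equal blocks and a log-concave fading tail, one level guarantees $2/3$. On the Rayleigh channel, time-sharing guarantees no more (Theorem 1). Thus the worst-case gap between the two schemes of [1] is exactly one third.
- For arbitrary block sizes the sharp guarantee is $1/2$, and it needs only a weaker condition on the tail (Theorem 2).
- Over all continuous fading laws, the sharp guarantee decays with $K$ (Theorem 3).
- On the Rayleigh channel, the worst-case loss with $J$ levels is of order $1/J^2$, and we find its exact leading constant. Eleven levels are always within $2\%$ of PDS (Theorem 4).

We now define the problem. Block $i\in\{1,\dots,K\}$ consists of $nR_i$ independent uniform bits and has weight $d_i>0$. The transmit power is $P$ and the channel is
$$\mathbf Y=H\mathbf X+\mathbf Z,\qquad \mathbf Z\sim\mathcal{CN}(\mathbf 0,\mathbf I_n),$$
where $H$ is constant over the $n$ channel uses and is known only to the receiver. Write
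$$|H|^2=\sigma^2G,\qquad S=P\sigma^2,\qquad \bar F(t)=\mathbb P(G>t).$$
We assume throughout that $\bar F$ is continuous with $\bar F(0)=1$, and we put $\bar F(\infty)=0$. For Rayleigh fading, $\bar F(t)=e^{-t}$ and $S$ is the average SNR.

As $n\to\infty$, each scheme below is described by thresholds $t_i\in(0,\infty]$, and block $i$ is decoded when $G>t_i$. The *value* of the scheme is
$$\sum_{i=1}^K d_i\bar F(t_i).\tag{1}$$

**PDS.** Index the blocks in decoding order. Block $i$ receives the power fraction $\alpha_i$, and $\beta_i=\sum_{j>i}\alpha_j$. Under successive cancellation, $t_i$ is the least $t$ such that
$$R_j\le\log\Big(1+\frac{St\alpha_j}{1+St\beta_j}\Big)\quad\text{for all }j\le i.\tag{2}$$
Let $V_{\rm PDS}$ be the maximum of (1) over orders and power fractions.

**$J$ levels.** Some blocks may be dropped. The others are merged into at most $J$ groups, and PDS is applied with one layer per group. Let $V_J$ be the best value. Thus $V_K=V_{\rm PDS}$, while $V_1$ is the value of equal protection by a single codeword.

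**ORA.** Block $i$ receives a fraction $v_i$ of the time and a fraction $\eta_i$ of the energy, so that
$$t_i=\frac{v_i(2^{R_i/v_i}-1)}{S\eta_i},\tag{3}$$
with $t_i=\infty$ if $v_i\eta_i=0$. Let $V^+_{\rm ORA}$ be the best value. Let $V_{\rm ORA}$ be the best value with $\eta_i=v_i$, which is the scheme of [1]. Taking $v_i=\eta_i$ proportional to $R_i$ on a set of blocks reproduces the threshold of a single codeword. Hence
$$V_1\le V_{\rm ORA}\le V^+_{\rm ORA}.\tag{4}$$

We speak of *equal blocks* when all $R_i=R$, and we then index them so that $d_1\ge\dots\ge d_K$. With Rayleigh fading this is the model of [1], where $V_{\rm PDS}$ and $V_{\rm ORA}$ arise as limits of finite blocklength bounds [1, Theorems 2 and 9]. We do not normalize the weights, since only ratios of values matter. We also allow ties, which changes no infimum because the values are continuous in the weights. All our results compare these limiting values; we make no converse claim about arbitrary codes.

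Superposition is known to dominate time division on the Gaussian broadcast channel [3]. Its use against unknown fading is the broadcast approach [4], which has been optimized for expected distortion [5], [6] and for general utilities [7]. Liu *et al.* [8] found numerically that very few layers come close to the best expected rate; see also the survey [9]. The closest worst-case result we know is due to Yoo *et al.* [10]. They show that, with $K$ fading states, the worst-case ratio of ergodic to expected capacity is $K$. That ratio measures the cost of a delay constraint, whereas ours measures the gain from layering. We know of no earlier bound on this gain that is uniform in the weights, the SNR and the number of blocks.

Several ideas come from other fields. The condition in Theorem 2 is Myerson's regularity condition [11], and comparing simple with optimal schemes under such conditions is a familiar program in auction theory [12]. The harmonic bound in Theorem 3 is the equal-revenue argument of that literature [13]. An inverse-square loss for finitely many priority classes appears in Wilson's work on rationing [14]. The proof of Theorem 4 uses companding and dithering from quantization theory [15].

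Section II rewrites the PDS problem in terms of thresholds. Sections III and IV state the results, and Section V evaluates them numerically. Sections VI and VII prove Theorems 1 and 4. The appendices contain the other proofs.

## II. Preliminaries

Logarithms written $\log$ are binary, and those written $\ln$ are natural. Let $\psi(u)=u^2e^{-u}$, which increases on $(0,2]$ and decreases on $[2,\infty)$. For a given order of the blocks, define
$$a_i=\frac{2^{R_1+\dots+R_i}-2^{R_1+\dots+R_{i-1}}}{S},\qquad A_k=\sum_{i\le k}a_i,\qquad D_k=\sum_{i\le k}d_i .$$
A single codeword carrying the first $k$ blocks has threshold $A_k$. For equal blocks, $a_i=\theta\,2^{R(i-1)}$, where $\theta=(2^R-1)/S$ as in [1].

**Lemma 1.** *$V_J$ is the maximum of (1) over all orders and all $t\in(0,\infty]^K$ that take at most $J$ distinct finite values and satisfy*
$$\sum_{i=1}^K\frac{a_i}{t_i}\le1.\tag{5}$$
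*Some maximizer has $t_1\le\dots\le t_K$. For equal blocks, it can be taken in the order of decreasing weights.*

*Proof:* See Appendix A. For equal blocks, the form (5) is that of [1, Lemma 4]; see also [5].

To bound $V_J/V_{\rm PDS}$ from below, we may assume $V_{\rm PDS}>0$. Fix an optimal PDS solution ordered as in Lemma 1, and delete the blocks with $\bar F(t_i)=0$. This preserves $V_{\rm PDS}$ and cannot increase $V_J$. Put
$$p_i=\bar F(t_i)>0,\qquad z_i=a_i/t_i>0 .$$
Then $\sum_iz_i\le1$, and
$$V_1\ge D_k\bar F(A_k),\qquad A_k=\sum_{i\le k}z_it_i .\tag{6}$$
So the threshold of a single codeword is a convex combination of the PDS thresholds and zero. This is what brings the shape of $\bar F$ into play.

**Lemma 2.** *If $b>0$, $z_i>0$ and $\sum_iz_i\le1$, then $\sum_ie^{-b/z_i}\le\max_{j\in\mathbb N}je^{-jb}$.*

*Proof:* See Appendix B.

## III. Main Results on One Level and on ORA

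**Theorem 1.** *For equal blocks and log-concave $\bar F$,*
$$V_{\rm ORA}\ge V_1\ge\tfrac23V_{\rm PDS}.$$
*For Rayleigh fading and each $K\ge2$, the infimum over $R$, $S$ and the weights satisfies*
$$\inf\frac{V_1}{V_{\rm PDS}}=\inf\frac{V_{\rm ORA}}{V_{\rm PDS}}=\inf\frac{V^+_{\rm ORA}}{V_{\rm PDS}}=\frac23 .$$

*Proof:* See Section VI.

*Remark 1.* The tail $\bar F$ is log-concave whenever $G$ has a log-concave density [16]. This covers Rayleigh, Rician and Nakagami-$m$ fading with $m\ge1$. It also covers maximal-ratio combining of independent branches of these types, since convolution preserves log-concavity.

The next theorem assumes that $1/\bar F$ is convex, as a function with values in $[1,\infty]$. Log-concavity implies this condition. It also admits heavy tails such as $(1+t)^{-k}$ with $k\ge1$.

**Theorem 2.** *For arbitrary block rates and convex $1/\bar F$,*
$$V_{\rm ORA}\ge V_1\ge\tfrac12V_{\rm PDS}.$$
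*For Rayleigh fading, each $K\ge2$ and each $S>0$, the infimum of $V^+_{\rm ORA}/V_{\rm PDS}$ over the rates and weights is $1/2$.*

*Proof:* By (6) and convexity,
$$D_k\le\frac{V_1}{\bar F(A_k)}\le V_1\Big(1+\sum_{i\le k}z_i\Big(\frac1{p_i}-1\Big)\Big).$$
Put $p_{K+1}=0$. Summation by parts gives
$$V_{\rm PDS}=\sum_k(p_k-p_{k+1})D_k\le V_1\Big(p_1+\sum_iz_i(1-p_i)\Big)\le2V_1 .$$
Appendix C proves sharpness. ∎

*Remark 2.* This argument does not use the fact that $D_k$ is a sum. It applies to any nonnegative utility $D_k$ of decoding the first $k$ layers, as in [7]. For convex $1/\bar F$, layering therefore at most doubles any such expected utility.

**Theorem 3.** *Let $h_K=\sum_{k=1}^K1/k$. For every continuous fading law,*
$$V_1\ge V_{\rm PDS}/h_K\ \text{ for equal blocks},\qquad V_1\ge V_{\rm PDS}/K\ \text{ for arbitrary rates}.$$
*For each $K$, neither constant can be improved over this class of laws, even if $V_1$ is replaced by $V^+_{\rm ORA}$.*

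*Proof:* By (6), $A_k\le t_k$, so $V_1\ge D_kp_k$. We have $D_k\ge kd_k$ for equal blocks and $D_k\ge d_k$ in general. Summing the resulting bounds on $d_kp_k$ proves both inequalities. Appendix D proves sharpness. ∎

## IV. Main Results on $J$ Levels

For Rayleigh fading, define the worst-case relative loss
$$\mathcal L_J=\sup\Big(1-\frac{V_J}{V_{\rm PDS}}\Big),$$
where the supremum is over $K$, $S$, the rates and the weights. Define $\mathcal L_J^{\rm eq}$ in the same way for equal blocks. Theorems 1 and 2 say that $\mathcal L^{\rm eq}_1=1/3$ and $\mathcal L_1=1/2$.

**Theorem 4.** *For Rayleigh fading, arbitrary rates and weights, and every $J\ge2$,*
$$V_J\ge\exp\Big(-\frac{2}{(J-1)^2}\Big)V_{\rm PDS}.\tag{7}$$
*Moreover,*
$$\lim_{J\to\infty}J^2\mathcal L_J=\lim_{J\to\infty}J^2\mathcal L^{\rm eq}_J=\frac{(2+\pi)^2}{96}\approx0.2754.\tag{8}$$

*Proof:* See Section VII.

*Remark 3.* The bound (7) comes from a fixed rule. Compute the optimal PDS thresholds, and sort the blocks into $J-1$ classes of equal width in $\sqrt{t_i}\in(0,\sqrt2\,]$. At most one transmitted block is left over, and it gets its own layer. Unlike the groups in [1, Section V], these classes need not contain equally many blocks.

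For (8), the scale $\sqrt t$ is replaced by
$$s(t)=\int_0^t\sqrt{2/u-1}\,du,\qquad 0\le t\le2.\tag{9}$$
Its graph is the cycloid $t=1-\cos\varphi$, $s=\varphi+\sin\varphi$. In particular $s(1)=1+\pi/2$, and the constant in (8) is $s(1)^2/24$. We do not determine $\mathcal L_J$ exactly for fixed $J\ge2$.

## V. Numerical Comparison between the Schemes

The extremal example for Theorem 1 has Rayleigh fading, $K=2$, $d_1=d_2=1$ and $S=(2^{2R}-1)/\ln2$. Section VI shows that $V^+_{\rm ORA}\le1$ for every $R$, while
$$V_{\rm PDS}\ge2^{-(1+\sqrt Q)/(1+Q)}+2^{-(Q+\sqrt Q)/(1+Q)},\qquad Q=2^R.\tag{10}$$
The gap is already substantial at moderate rates.

| $R$ (bits) | Average SNR (dB) | $V_{\rm PDS}$ at least | Loss of ORA at least |
|---|---|---|---|
| 2 | 13.4 | 1.095 | 8.6% |
| 4 | 25.7 | 1.258 | 20.5% |
| 6 | 37.7 | 1.372 | 27.1% |
| 8 | 49.8 | 1.435 | 30.3% |

At small total rate, time-sharing is nearly lossless in SNR, as the low-power theory suggests [17]. Indeed, let $r_i=R_i\ln2$, suppose that $r=\sum_ir_i<2$, and put $S'=S/(1-r/2)$. At SNR $S'$, the time fractions $v_i=r_i/\ln(1+S't_i)$ attain the thresholds $t_i$ of any PDS solution at SNR $S$. They sum to at most one, by (5), $a_i\ge r_i/S$ and $1/\ln(1+y)\le1/y+1/2$. This agrees qualitatively with the small gaps found in [1].

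For $J=4,6,8,11$, the bound (7) guarantees $80\%$, $92\%$, $96\%$ and $98\%$ of the PDS value.

## VI. Proof of Theorem 1

### A. The lower bound

The function $\Lambda=-\ln\bar F$ is convex and $\Lambda(0)=0$. Define
$$b_i=z_i\Lambda(t_i)=a_i\frac{\Lambda(t_i)}{t_i},\qquad B_k=\sum_{i\le k}b_i .$$
For equal blocks $a_i$ increases with $i$. By convexity, $\Lambda(t)/t$ is nondecreasing. Hence $b_i$ is nondecreasing. Also $p_i=e^{-b_i/z_i}$, and (6) with Jensen's inequality gives $V_1\ge D_ke^{-B_k}$. It remains to prove the following inequality.

**Lemma 3.** *Let $d_1\ge\dots\ge d_K>0$ and $0\le b_1\le\dots\le b_K$. Let $z_i>0$ with $\sum_iz_i\le1$. Then*
$$\sum_{i=1}^Kd_ie^{-b_i/z_i}\le\frac32\max_{1\le k\le K}D_ke^{-B_k}.\tag{11}$$

*Proof:* The case $K=1$ is immediate, so let $K\ge2$. Scale the weights so that the maximum in (11) equals $1$. Put $c=\ln(3/2)$.

**Case 1: $b_2\le c$.**

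Replace each $b_i$ by $\min\{b_i,c\}$. The left side of (11) does not decrease. The inequalities $D_k\le e^{B_k}$ also survive, by induction on $k$. Indeed, the changed indices form a final segment of $\{3,\dots,K\}$, and at such an index
$$D_k\le\frac{k}{k-1}D_{k-1}\le e^cD_{k-1}.$$
We may therefore assume that all $b_i\le c$ and that $D_k\le e^{B_k}$ for $0\le k\le K$, where $D_0=B_0=0$.

Let $D(\cdot)$ and $B(\cdot)$ be the piecewise linear interpolations of these sequences. Put $p_i=e^{-b_i/z_i}\in[0,1]$ and $\mu=\sum_ip_i$. Among vectors in $[0,1]^K$ with sum $\mu$, the one that fills the first coordinates maximizes $\sum d_ip_i$ and minimizes $\sum b_ip_i$. Therefore
$$\sum_id_ip_i\le D(\mu),\qquad B(\mu)\le\sum_ib_ip_i=\sum_iz_i\,\frac{b_i}{z_i}e^{-b_i/z_i}\le\frac1e .$$

Write $\mu=k+f$ with $k\in\{0,\dots,K-1\}$ and $f\in[0,1]$, and let $b=b_{k+1}$. Hoeffding's lemma [18] states that $1-f+fe^b\le e^{fb+b^2/8}$. Hence
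$$D(\mu)\le e^{B_k}(1-f+fe^b)\le e^{B(\mu)+b^2/8}\le e^{1/e+c^2/8}.$$
Since $1/e+c^2/8<0.39<c$, this is less than $3/2$.

**Case 2: $b_2>c$.**

Put $b=b_2$ and $\rho=e^{-b}<2/3$. Then
$$M:=\max_{j\in\mathbb N}j\rho^j=\begin{cases}\rho,&\rho\le1/2,\\2\rho^2,&1/2\le\rho<2/3.\end{cases}$$
Let $u_j=d_je^{-b_1}$ for $j=1,2$. The normalization gives
$$u_2\le u_1\le1,\qquad u_1+u_2\le1/\rho .$$
Let $\Sigma=\sum_{i\ge2}e^{-b/z_i}$. The left side of (11) is at most $w(b_1)$, where
$$w(y)=u_1e^{y(1-1/z_1)}+u_2e^y\,\Sigma .$$
The function $w$ is convex and $b_1\in[0,b]$, so it suffices to bound $w(b)$ and $w(0)$. Lemma 2 gives
$$w(b)\le\rho^{-1}\sum_{i\ge1}e^{-b/z_i}\le M/\rho\le4/3,\qquad w(0)\le u_1+u_2M .$$
If $\rho\le1/2$, then $w(0)\le1+\rho\le3/2$. Otherwise $M=2\rho^2<1$, and
$$w(0)\le(1-M)u_1+M(u_1+u_2)\le1+2\rho(1-\rho)\le\tfrac32 .\qquad∎$$

### B. Sharpness

Take the two-block example of Section V. If ORA sends at most one block, its value is at most $1$. Suppose that it sends both. We use the identity
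$$v(2^{R/v}-1)=\int_0^{R\ln2}e^{y/v}\,dy.\tag{12}$$
Since $1/v_1+1/v_2\ge4$ and $\eta_1\eta_2\le1/4$, (3) and the Cauchy–Schwarz inequality give
$$t_1t_2\ge\frac4{S^2}\Big(\int_0^{R\ln2}e^{2y}dy\Big)^2=\Big(\frac{2^{2R}-1}{S}\Big)^2=(\ln2)^2.\tag{13}$$

Next, $\ln p\,\ln(1-p)\le(\ln2)^2$ for $0<p<1$. To see this, note that its derivative has the sign of $(1-p)\ln(1-p)-p\ln p$. That function is concave on $[0,1/2]$ and vanishes at both ends. So the product increases up to $p=1/2$, about which it is symmetric.

If $e^{-t_1}+e^{-t_2}>1$, then taking $p=e^{-t_1}$ gives $t_1t_2<\ln p\,\ln(1-p)$, which contradicts (13). Thus $V^+_{\rm ORA}\le1$.

For PDS, we have $a_1=\ln2/(1+Q)$ and $a_2=Qa_1$. The thresholds $t_1=a_1(1+\sqrt Q)$ and $t_2=\sqrt Q\,t_1$ satisfy (5) and give (10). The right side of (10) tends to $3/2$ as $R\to\infty$. For $K>2$, add blocks whose weights tend to zero. Together with (4), this proves Theorem 1. ∎

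## VII. Proof of Theorem 4

### A. Merging blocks of an optimal solution

Let $\bar F(t)=e^{-t}$, and take the optimal solution fixed in Section II. By Lemma 1, $z$ maximizes $\sum_id_ie^{-a_i/z_i}$ over the simplex. Its coordinates are positive and sum to one. Stationarity therefore gives a $\lambda>0$ with
$$d_ie^{-t_i}=\lambda z_i/t_i\quad\text{for all }i.\tag{14}$$
Let $w_i=d_ie^{-t_i}/V_{\rm PDS}$ be the share of the value due to block $i$.

**Lemma 4.** *For each $\epsilon>0$, fewer than $1+1/\epsilon$ blocks have $t_i>1+\epsilon$.*

*Proof:* We claim that $z_j\ge1-1/t_j$ for every $j$. This is clear if $z_j=1$. Otherwise, drop block $j$ and multiply the other thresholds by $1-z_j$, which preserves (5). By (14), the value lost is $\lambda z_j/t_j$, and the value gained is
$$\sum_{i\ne j}d_ie^{-t_i}(e^{t_iz_j}-1)\ge z_j\sum_{i\ne j}d_ie^{-t_i}t_i=\lambda z_j(1-z_j).$$
Optimality proves the claim. Hence $t_j>1+\epsilon$ implies $z_j>\epsilon/(1+\epsilon)$, and the lemma follows from $\sum_jz_j=1$. ∎

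For equal blocks, the case $\epsilon=1$ is already contained in [1, Section VI].

**Lemma 5.** *Let $I$ be a nonempty set of blocks. Let $T$ equal $t_i$ with probability proportional to $w_i$, $i\in I$, and let $m$ and $\nu$ be its mean and variance. The blocks in $I$ can be given one common threshold without changing their contribution to (5). Their value is then multiplied by*
$$\kappa_I=e^{-\nu/m}\,\mathbb E[e^{T-m}].\tag{15}$$
*If $\sqrt T$ lies in an interval of length $\omega$, then $\kappa_I\ge e^{-\omega^2}$.*

*Proof:* Use the threshold $\bar t=\sum_Ia_i/\sum_Iz_i$. By (14), $z_i$ is proportional to $w_it_i$. Since $a_i=z_it_i$,
$$\bar t=\mathbb E[T^2]/\mathbb E[T]=m+\nu/m .$$
The value is multiplied by $\mathbb E[e^{T-\bar t}]$, which is (15).

Jensen's inequality gives $\kappa_I\ge e^{-\nu/m}$. If $\alpha\le T\le\beta$, then $\mathbb E[(\beta-T)(T-\alpha)]\ge0$, so
$$\frac\nu m\le\alpha+\beta-m-\frac{\alpha\beta}m\le(\sqrt\beta-\sqrt\alpha)^2 .\qquad∎$$

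To prove (7), use the classes of Remark 3. By Lemma 4 with $\epsilon=1$, at most one block has $t_i>2$. Apply Lemma 5 to each of the $J-1$ classes, with $\omega=\sqrt2/(J-1)$. Lemma 1 then gives (7).

### B. The upper bound in (8)

Fix $\epsilon\in(0,1/2)$ and let $\Delta>0$ be small. The constants in the $O(\cdot)$ terms below depend only on $\epsilon$. We group the blocks in three ranges.

*Range $t_i>1+\epsilon$.* Each block forms its own group. There are at most $1+1/\epsilon$ such groups, and they lose nothing.

*Range $t_i\le\epsilon$.* Use $\lceil\sqrt{24\epsilon}/\Delta\rceil$ classes of equal width in $\sqrt t$. By Lemma 5, each loses at most a fraction $\Delta^2/24$ of its value.

*Range $\epsilon<t_i\le1+\epsilon$.* Let $\zeta_i$ be a point of the grid $\xi+\Delta\mathbb Z$ nearest to $s(t_i)$, and group the blocks that have the same $\zeta_i$. There are at most $s(1+\epsilon)/\Delta+2$ groups.

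On this last range, $s$ is smooth and $s'$ is bounded away from zero. Hence $|T-m|=O(\Delta)$ within a group $I$. Since $s'(m)^2=2/m-1$, Taylor expansion gives
$$1-\kappa_I=\Big(\frac1m-\frac12\Big)\nu+O(\Delta^3),\qquad \operatorname{Var}s(T)=\Big(\frac2m-1\Big)\nu+O(\Delta^3).$$
If $\zeta$ is the grid point of the group, it follows that
$$1-\kappa_I\le\tfrac12\,\mathbb E\big[(s(T)-\zeta)^2\big]+O(\Delta^3).$$
The relative loss from this range is thus at most
$$\tfrac12\sum_iw_i(s(t_i)-\zeta_i)^2+O(\Delta^3),$$
where the sum is over the range. For $\xi$ uniform on $[0,\Delta)$, each square has mean $\Delta^2/12$. Choose a $\xi$ for which the sum is at most its mean.

The total relative loss is now at most $\Delta^2/24+O(\Delta^3)$. The number of groups is at most $J$ if we take
$$\Delta=\frac{s(1+\epsilon)+\sqrt{24\epsilon}}{J-4-1/\epsilon}.$$
Letting $J\to\infty$ and then $\epsilon\to0$ gives $\limsup J^2\mathcal L_J\le s(1)^2/24$.

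### C. The lower bound in (8)

Fix $\epsilon\in(0,1/2)$, and let $\mathcal I=[\epsilon,1-\epsilon]$ and $L=s(1-\epsilon)-s(\epsilon)$. Extend $s$ by setting $s(u)=s(2)$ for $2<u\le\infty$. Define
$$\phi(t,u)=1-t-e^{t-u}+t^2/u,\qquad \phi(t,\infty)=1-t .$$

**Lemma 6.** *There is a $\delta>0$, depending only on $\epsilon$, such that for all $t\in\mathcal I$ and $u\in(0,\infty]$,*
$$\phi(t,u)\ge\frac{1-\epsilon}2\min\{|s(t)-s(u)|,\delta\}^2 .$$

*Proof:* We have
$$\phi(t,t)=0,\qquad \partial_u\phi=e^tu^{-2}\big(\psi(u)-\psi(t)\big),\qquad \partial_u^2\phi(t,t)=s'(t)^2 .$$
Choose $\delta\le\sqrt\epsilon$ so that the closed $\delta$-neighborhood of $s(\mathcal I)$ lies in $s([\epsilon/2,1])$. After reducing $\delta$ if necessary, Taylor's theorem gives the claim for $|s(t)-s(u)|\le\delta$, uniformly in $t\in\mathcal I$.

As a function of $u$, $\phi$ decreases on $(0,t)$. It then increases up to a point beyond $2$, after which it decreases to $1-t\ge\epsilon$. So for all other $u$ it is at least $\min\{(1-\epsilon)\delta^2/2,\epsilon\}$, which proves the claim. ∎

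We now construct instances with equal blocks. Let $t_1<\dots<t_K$ be the quantiles of orders $1/K,\dots,K/K$ of the density on $\mathcal I$ proportional to $t^2s'(t)$. Put
$$a_i=\theta2^{R(i-1)},\qquad d_i=a_i/\psi(t_i).$$
Choose $R\in(0,K^{-2}]$ so small that the $d_i$ are strictly decreasing. This is possible because $\psi$ is strictly increasing on $\mathcal I$. Then choose $S$, and hence $\theta$, so that $\sum_ia_i/t_i=1$.

These thresholds are feasible, so
$$V_{\rm PDS}\ge V^\circ:=\sum_ia_i/t_i^2 .$$
Let $w_i^\circ=a_i/(t_i^2V^\circ)$. As $K\to\infty$, the measure with mass $w_i^\circ$ at $s(t_i)$ converges weakly to the uniform law on $s(\mathcal I)$.

By Lemma 1, $V_J$ is attained in this same order by thresholds $u_i$ that take at most $J$ finite values and satisfy $\sum_ia_i/u_i\le1$. Therefore
$$V^\circ-V_J\ge\sum_i\Big(d_ie^{-t_i}-\frac{a_i}{t_i}-d_ie^{-u_i}+\frac{a_i}{u_i}\Big)=V^\circ\sum_iw_i^\circ\,\phi(t_i,u_i).$$
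The set $\mathcal Z=\{s(u_1),\dots,s(u_K)\}$ has at most $J+1$ points. By Lemma 6,
$$1-\frac{V_J}{V_{\rm PDS}}\ge\frac{1-\epsilon}2\sum_iw_i^\circ\min\{\operatorname{dist}(s(t_i),\mathcal Z),\delta\}^2.\tag{16}$$

The functions $\min\{\operatorname{dist}(\cdot,\mathcal Z),\delta\}^2$ are uniformly bounded and uniformly Lipschitz. So, uniformly in $\mathcal Z$, the sum in (16) differs by $o(1)$ as $K\to\infty$ from the corresponding expectation for $U$ uniform on $s(\mathcal I)$.

Let $y_0=L/(2J+2)$, and take $J$ so large that $y_0\le\delta$. Since $\mathbb P(\operatorname{dist}(U,\mathcal Z)>y)\ge1-y/y_0$, that expectation is at least
$$\int_0^{y_0}2y\,(1-y/y_0)\,dy=\frac{L^2}{12(J+1)^2}.$$
Letting $K\to\infty$ gives
$$\mathcal L^{\rm eq}_J\ge\frac{(1-\epsilon)L^2}{24(J+1)^2}.$$
Now let $J\to\infty$ and then $\epsilon\to0$. Since $\mathcal L_J^{\rm eq}\le\mathcal L_J$, this completes the proof of (8). ∎

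## Appendix A: Proof of Lemma 1

The condition in (2) for layer $j$ at $t=t_j$ is equivalent to
$$\beta_{j-1}\ge2^{R_j}\beta_j+\frac{2^{R_j}-1}{St_j},\qquad\beta_0=1.\tag{17}$$
Multiply by $2^{R_1+\dots+R_{j-1}}$ and sum over the layers with finite threshold. This gives (5).

Conversely, let nondecreasing thresholds satisfy (5). Set $\beta_K=0$ and impose equality in (17) for $j=K,\dots,2$. Then (5) is exactly (17) for $j=1$, so these thresholds or smaller ones are achieved.

Next consider two adjacent blocks $i$ and $j$. The left side of (5) with $i$ first, minus its value with $j$ first, is a positive multiple of
$$(2^{R_i}-1)(2^{R_j}-1)\Big(\frac1{t_j}-\frac1{t_i}\Big).$$
Sorting the blocks by increasing threshold therefore preserves (5), so the thresholds need not be assumed sorted.

The coefficients $a_i$ of consecutive blocks add up to the coefficient of the merged layer. Thus $J$ distinct finite thresholds correspond to $J$ layers. The maximum exists by compactness in the variables $1/t_i$.

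For equal blocks, the $a_i$ do not depend on the order. It is then optimal to give the smallest thresholds to the largest weights. ∎

## Appendix B: Proof of Lemma 2

Let $g(z)=e^{-b/z}$ with $g(0)=0$. Since $g$ is increasing, it suffices to consider a maximizer of $\sum_ig(z_i)$ on the simplex. Suppose that it has two positive coordinates $x\ne y$. Moving mass between them shows that
$$g'(x)=g'(y),\qquad g''(x)+g''(y)\le0 .$$
With $u=b/x$ and $v=b/y$, we have
$$g'(x)=\psi(u)/b,\qquad g''(x)=u(u-2)\psi(u)/b^2,$$
and likewise for $y$. The two conditions become $\psi(u)=\psi(v)$ and $u^2+v^2\le2(u+v)$.

The first says that the logarithmic mean of $u$ and $v$ is $2$. Their arithmetic mean is larger, so $u+v>4$. Then $u^2+v^2\ge(u+v)^2/2>2(u+v)$, a contradiction. Hence all positive coordinates equal $1/j$ for some integer $j$. ∎

## Appendix C: Sharpness in Theorem 2

It suffices to take $K=2$. Fix $S$, let $N\to\infty$, and put $\omega=(\ln N)^{1/4}$. Choose the rates $r_i=R_i\ln2$ and the weights as
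$$r_1=\frac1{N\omega},\qquad r_2=\ln(1+SN),\qquad d_1=1,\qquad d_2=e^N .$$
Then $a_1=(e^{r_1}-1)/S$ and $a_2=Ne^{r_1}$. With $z_1=1/(N\sqrt\omega)$ and $z_2=1-z_1$, we get $t_1\to0$ and $t_2-N\to0$. Thus $V_{\rm PDS}\ge2-o(1)$.

Now suppose that ORA gives time $v$ and energy $\eta$ to block 1. By (12) and $e^{y/(1-v)}\ge e^y(1+vy)$, for large $N$,
$$t_2\ge N\big(1+v(r_2-1)\big)(1+\eta)\ge N+Nv(r_2-1)+N\eta .$$
Each block therefore contributes at most $1$ to the value.

Fix $C>0$. If block 2 contributes at least $e^{-C}$, then $Nv(r_2-1)\le C$ and $N\eta\le C$. In that case either block 1 is not sent, or (3) gives
$$t_1\ge\frac{r_1^2}{2Sv\eta}\ge\frac{r_2-1}{2SC^2\omega^2}\longrightarrow\infty .$$
Hence $\limsup V^+_{\rm ORA}\le1+e^{-C}$. Since $C$ is arbitrary, the constant $1/2$ is sharp. ∎

## Appendix D: Sharpness in Theorem 3

Let $S=1$ and $1<R_1\le\dots\le R_K$. Choose
$$d_k=\frac{R_k}{R_1},\qquad \bar F(t)=\min\Big\{1,\frac{R_1}{\log(1+t)}\Big\}.$$
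For ORA, (3) gives $1+t_k\ge v_k2^{R_k/v_k}$ when block $k$ is sent. Since $v\log(1/v)\le1$, it follows that $\log(1+t_k)\ge(R_k-1)/v_k$. Therefore
$$V^+_{\rm ORA}\le\sum_k\frac{v_kR_k}{R_k-1}\le\frac{R_1}{R_1-1}.$$
The thresholds $t_k=K2^{R_1+\dots+R_k}$ satisfy (5), so
$$V_{\rm PDS}\ge\sum_{k=1}^K\frac{R_k}{R_1+\dots+R_k+\log(K+1)}.$$
As $R\to\infty$, this sum tends to $h_K$ if $R_k=R$, and to $K$ if $R_k=R^k$. In both cases the bound on $V^+_{\rm ORA}$ tends to $1$. Lowering $\bar F$ beyond $K2^{R_1+\dots+R_K}$ preserves both estimates, so the gain can also be taken bounded. ∎
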